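\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\fg}{\mathfrak g}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Exact Minimax Estimation of One Kronecker Factor\\ for Matrix and Tensor Valued Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kronecker product covariances are a standard model for matrix and tensor valued data. Often only one factor is of interest, while the others may be ill conditioned and too large to be estimated. In that case the optimal error has been known only up to logarithmic factors for matrices, and has been open for tensors. We determine it together with its leading constant. Let the data have $N$ entries, let the factor of interest have dimension $p$, let $q$ be the largest remaining dimension, and put $\gamma=q^2/N$. In normalized squared Fisher--Rao loss, the minimax risk is asymptotic to $(p-1)(p+2)/\{Ne(\gamma)\}$, where $e(\gamma)=1-\gamma+\gamma^2/3$ for $\gamma\le1$ and $e(\gamma)=1/(3\gamma)$ for $\gamma\ge1$. In squared relative spectral loss it has the same order. For matrices, this holds whenever consistent estimation is possible. For tensors of any fixed order, it suffices in addition that $p$ or the number of samples diverges, so a single sample is allowed. The risk is attained by a weighted covariance matrix whose weight is the James--Stein estimate of the nuisance precision matrix. For maximum likelihood, $e(\gamma)$ is replaced by the strictly smaller $1-\gamma$.
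\end{abstract}

{\small\noindent\textit{Keywords}: Kronecker covariance, tensor normal model, nuisance parameter, minimax optimality, invariance, flip-flop algorithm}

\section{Introduction}

Covariance estimation is a basic task in statistics and machine learning, and many data sets consist of a few large arrays. A common way to reduce the number of parameters is to give each mode of the array its own covariance matrix. This is done in multi-task learning \citep{ZS}, in the preconditioning of neural networks \citep{MG}, and in the analysis of spatio-temporal data. The modes are seldom of equal interest. In brain imaging, for example, one wants the covariance between regions, and the dependence over a long series of time points is a nuisance. The goal of this paper is to find out exactly how much information such a nuisance destroys.

We observe $n\ge1$ independent arrays from the tensor normal model
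\begin{equation}\label{eq_model}
X^{(1)},\dots,X^{(n)}\in\RR^{d_1\times\cdots\times d_k},\qquad
\mathrm{vec}(X^{(i)})\sim \mathcal N(0,\Sigma_1\otimes\cdots\otimes\Sigma_k),
\end{equation}
where $k\ge2$, all $d_a\ge2$, and the $\Sigma_a$ are arbitrary positive definite matrices. The case $k=2$ is the matrix normal model. The target is $\Sigma_1$, and the other modes are ordered so that $d_2\ge\cdots\ge d_k$. We fix the scales by requiring $\det\Sigma_a=1$ for $a\ne2$, and write
\[
p=d_1,\qquad q=d_2,\qquad N=nd_1\cdots d_k,\qquad P=N/q,\qquad \gamma=q/P=q^2/N.
\]
The error of an estimator $\hat\Sigma_a$ is $\Delta_a=\log(\Sigma_a^{-1/2}\hat\Sigma_a\Sigma_a^{-1/2})$. Its Frobenius norm is the Fisher--Rao distance, up to a conventional constant, and its operator norm is the relative spectral error. We study the minimax risks
\[
\cR_F=\inf_{\hat\Sigma_1}\sup_{\Sigma_1,\dots,\Sigma_k}\EE\Big(\frac{\|\Delta_1\|_F^2}{p}\wedge1\Big),\qquad
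\cR_{\op}=\inf_{\hat\Sigma_1}\sup_{\Sigma_1,\dots,\Sigma_k}\EE\big(\|\Delta_1\|_{\op}^2\wedge1\big).
\]

Earlier work on model \eqref{eq_model} falls into four groups: (1) the computation and existence of the maximum likelihood estimator (MLE) \citep{Dut,Wie,DKH,DMW}; (2) rates for well conditioned or sparse factors \citep{THZ,Zhou}; (3) decision theory under group invariance \citep{GH}; and (4) rates that are uniform over all factors. The last two are closest to this paper. \citet{GH} used triangular groups to construct minimax estimators of the whole covariance that dominate the MLE under a multiway Stein loss. They compute these by Monte Carlo and give no formula for the risk. For $k=2$, \citet{FORW} proved that the spectral error for $\Sigma_1$ is at least of order $\{p/(n\min(np,q))\}^{1/2}$. They attained this up to logarithmic factors by discarding columns and applying the MLE. For fixed $k\ge3$, their bounds require $N\gtrsim\max_ad_a^3$ and are tight for the largest factor, and they posed the extension of their spectral bounds to tensors as an open problem. \citet{HC} lowered the requirement to $N\gtrsim k^2\max_ad_a^2$. These tensor results still need enough data to estimate the largest factor, so that $\gamma$ is below a small constant. They do not say what can be learned about a smaller factor otherwise, or how much maximum likelihood loses when $\gamma$ is not small.

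Our first contribution is a class of estimators defined through weighted covariance matrices, with a non-asymptotic formula for their risk. Each factor, apart from the nuisance factor $\Sigma_2$, is estimated at a spectral rate governed by its own dimension. There are no logarithmic factors, no condition numbers, and no upper limit on $q$. The best weight in the class is the inverse of the triangular covariance estimator of \citet{JS}.

Our second contribution is a lower bound for all estimators that matches this risk, including the constant. Together they give
\begin{equation}\label{eq_main}
\cR_F\sim\frac{(p-1)(p+2)}{N\,e(\gamma)},\qquad
e(\gamma)=\begin{cases}1-\gamma+\gamma^2/3,&\gamma\le1,\\ 1/(3\gamma),&\gamma\ge1,\end{cases}
\end{equation}
and $\cR_{\op}\asymp\cR_F$, whenever the right side tends to zero. One corner is excluded: $k\ge3$ with $n$ and all dimensions other than $d_2,d_3$ bounded. The efficiency $e(\gamma)$ is the fraction of the data that remains useful when the nuisance is unknown. We show that the efficiency of the MLE is $1-\gamma$.

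The upper bound uses two ideas from the analysis of the MLE. From \citet{FORW} we take the control of the Hessian by norms of sums of random tensor products. From \citet{HC} we take the strategy of proving such a bound on a whole Lie algebra, moving it by conjugation, and applying concentration and symmetry to a constrained estimator. Here the nuisance cannot be estimated, so we eliminate it and carry out the analysis for a nested family of random projections. We also need a second Lipschitz estimate, for the remainder of the linear approximation, to obtain the constant for each factor separately.

Section \ref{sec_method} defines the estimators and derives the optimal weight, and Section \ref{sec_theory} states the main results. Sections \ref{sec_matrix}--\ref{sec_ext} treat the matrix normal model, computation and two extensions, and Section \ref{sec_disc} lists what remains open. The proofs are in the Supplementary Material.

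\textbf{Notation}. We write $\langle A,B\rangle=\tr(A^TB)$, and $A_{[j]}$ for the first $j$ columns of $A$. We identify $\RR^P$ with $\RR^n\otimes\bigotimes_{a\ne2}\RR^{d_a}$. For $a\ne2$, $\iota_a(B)$ is the $P\times P$ matrix that acts as $B$ on mode $a$ and as the identity elsewhere. Its adjoint $\pi_a$, defined by $\langle\pi_a(M),B\rangle=\langle M,\iota_a(B)\rangle$, is the partial trace over the other modes. The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may change from line to line. They depend only on $k$ and on the number $\alpha$ in Theorem \ref{thm_upper}.

\section{Methodology}\label{sec_method}

\subsection{Estimation via Weighted Covariance Matrices}

Stack the samples and unfold along mode 2. This gives the $P\times q$ matrix
\begin{equation}\label{eq_unfold}
X=\Theta^{-1/2}ZT,\qquad \Theta=I_n\otimes\bigotimes_{a\ne2}\Sigma_a^{-1},
\end{equation}
where $Z$ is standard Gaussian and $T$ is upper triangular with positive diagonal and $T^TT=\Sigma_2$. Let $\cM$ be the set of possible values of $\Theta$. Since $T$ is triangular, the column space of $X_{[j]}$ does not depend on $T$ for any $j$. We use the data only through these nested spaces.

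Choose an integer $1\le m\le\min(q,P)$ and weights $w_1,\dots,w_m\ge0$ with $w_m>0$. Define
\begin{equation}\label{eq_est}
\hat\Theta=\mathop{\rm argmin}_{\Omega\in\cM}f_w(\Omega;X),\qquad
f_w(\Omega;X)=\sum_{j=1}^mw_j\log\det\big(X_{[j]}^T\Omega X_{[j]}\big),
\end{equation}
and let $\hat\Sigma_a^{-1}$, $a\ne2$, be the factors of $\hat\Theta$. If there is no unique minimizer, set $\hat\Theta=I_P$.

To interpret \eqref{eq_est}, put $\lambda_l=\sum_{j\ge l}w_j$ for $1\le l\le P$, so that $\lambda_l=0$ for $l>m$. Let $X_{[m]}^T\Omega X_{[m]}=V^TV$ be the Cholesky factorization, with $V$ upper triangular. The gradient of $f_w$ in $\Omega$ is the weighted covariance matrix
\begin{equation}\label{eq_W}
X_{[m]}WX_{[m]}^T,\qquad W=V^{-1}\diag(\lambda_1,\dots,\lambda_m)V^{-T}.
\end{equation}
Thus $W$ plays the role of the nuisance precision matrix. If $m=q<P$ and $w=(0,\dots,0,P)$, then $W$ is the inverse sample covariance of the columns. In this case $f_w$ is twice the negative profile log-likelihood, up to an additive constant, and $\hat\Sigma_a$ is the MLE.

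\subsection{Optimal Choice of the Weights}\label{sec_opt}

The mean curvature of $f_w$ and the variance of its gradient are proportional to
\[
\nu(w)=\frac{\sum_jw_j\,j(P-j)}{(P-1)(P+2)}\qquad\text{and}\qquad
\sigma^2(w)=\frac{\sum_{l=1}^P(\lambda_l-\bar\lambda)^2}{(P-1)(P+2)},
\]
where $\bar\lambda=\sum_l\lambda_l/P$; see Lemma \ref{lem_mom}. We call $N(w)=P\nu(w)^2/\sigma^2(w)$ the effective number of entries. For a given $m$, consider
\[
w^*=(2,\dots,2,\,P-m+1),\qquad\text{that is,}\qquad \lambda_l^*=P+m+1-2l\quad(l\le m).
\]
Here $\bar\lambda^*=m$. Since $j(P-j)=\sum_{l\le j}(P+1-2l)$, every $w$ satisfies
\[
\sum_jw_j\,j(P-j)=\sum_{l\le m}\lambda_l(\lambda_l^*-m)=\sum_{l=1}^P(\lambda_l-\bar\lambda)(\lambda^*_l-\bar\lambda^*).
\]
Hence $\nu(w^*)=\sigma^2(w^*)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq_Nw}
N(w)\le N(w^*)=P\nu(w^*)=mP\,\frac{P^2-mP+(m^2-1)/3}{(P-1)(P+2)}\in\Big[\frac{mP}4,\,mP\Big].
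\end{equation}
With $w^*$, the matrix $W^{-1}$ in \eqref{eq_W} is the covariance estimator of \citet{JS}, applied to the whitened rows. We define $N_*$ to be $N(w^*)$ at $m=\min(q,P)$. Then
\begin{equation}\label{eq_Nstar}
N_*=\{1+O(1/P)\}\,Ne(\gamma),\qquad N_*\asymp\min(N,\,N^2/q^2).
\end{equation}

We show in Section \ref{app_lower} that $\exp(-f_{w^*}/2)$ is the likelihood of the nested column spaces. Removing a nuisance parameter through the likelihood of an invariant statistic is a classical device; see \citet{Tyl} for unknown scales and \citet{Mor} for incidental parameters.

\section{Theoretical Guarantees}\label{sec_theory}

\subsection{Risk of the Weighted Estimator}

The first theorem covers a broad class of weights, including $w^*$ and the MLE.

\begin{theorem}\label{thm_upper}
Under model \eqref{eq_model}, let $d_*=\max_{a\ne2}d_a$ and fix $\alpha>0$. Assume the following.
\begin{itemize}
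\item[(A1)] Weight condition: $\sum_jw_j\le2P$ and $\nu(w)\ge\alpha m$.
\item[(A2)] Dimension condition: $\rho:=d_*/\sqrt{mP}\le c$ for a sufficiently small constant $c$.
\end{itemize}
Then $f_w$ has a unique minimizer with probability at least $1-Ce^{-c\sqrt{mP}}$. For every $a\ne2$ and $t\ge0$,
\begin{gather}
\PP\bigg(\|\Delta_a\|_{\op}>C\sqrt{\frac{d_a(d_a+t)}{mP}}\bigg)\le e^{-t}+Ce^{-c\sqrt{mP}},\label{eq_op}\\
\EE\Big(\frac{\|\Delta_a\|_F^2}{d_a}\wedge1\Big)=\{1+O(\sqrt\rho)\}\,\frac{(d_a-1)(d_a+2)}{N(w)}.\label{eq_risk}
\end{gather}
\end{theorem}

By \eqref{eq_Nw}, the weight $w^*$ satisfies (A1) with $\alpha=1/4$ for every $m$. The MLE satisfies it with $\alpha=(1-\gamma)/2$ when $\gamma<1$. Condition (A2) does not ask $q$ to be small. The theorem therefore applies when $W$ is far from any precision matrix of the columns, and also when the MLE does not exist.

\subsection{Minimax Optimality}

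Section \ref{sec_opt} compared $w^*$ only with other weights. The next theorem applies to all estimators and needs no condition on the dimensions. We call an estimator affine invariant if it is unchanged by $X\mapsto XA$ for every invertible $q\times q$ matrix $A$. The MLE has this property.

\begin{theorem}\label{thm_lower}
For all $n,d_1,\dots,d_k$ and every $0<\theta\le1/2$,
\[
\cR_F\ \ge\ \frac{(p-1)(p+2)}{e^{10\theta}N_*+2\pi^2p^2/\theta^2}.
\]
If the infimum in $\cR_F$ is restricted to affine invariant estimators, the same bound holds with $N(1-\gamma)_+$ in place of $N_*$.
\end{theorem}

Combining the two bounds gives our main result. For $k\ge3$ let $r=N/(d_2d_3)$, which is at least $np$. For $k=2$ set $r=\infty$.

\begin{theorem}\label{thm_main}
Suppose that $r\ge C$. Then
\begin{equation}\label{eq_rate}
\cR_F\asymp\cR_{\op}\asymp\min\Big\{1,\ \frac{p^2}{N}+\frac{p^2q^2}{N^2}\Big\}.
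\end{equation}
If moreover $\eta:=p^2/N_*+1/r\le c$, then
\begin{equation}\label{eq_exact}
\cR_F=\{1+O(\eta^{1/4})\}\,\frac{(p-1)(p+2)}{N\,e(\gamma)}.
\end{equation}
The estimator \eqref{eq_est} with $m=\min(q,P)$ and $w=w^*$ attains \eqref{eq_rate} and \eqref{eq_exact}.
\end{theorem}

By \eqref{eq_rate}, the condition $p^2/N_*\to0$ is necessary for consistency. The first term of the rate is the error with all other factors known. The second is the price of the nuisance, and it dominates when $q^2>N$. Since any mode may be labelled as mode 1, the theorem gives the optimal rate for each factor.

As an example, consider a single array of format $d\times d^3\times d$. The MLE does not exist, and the large factor has more parameters than the array has entries. The first factor nevertheless has minimax risk $\cR_F\sim3/d^2$.

\section{Applications to Matrix Normal Models}\label{sec_matrix}

For $n$ matrices of size $p\times q$ we have $P=np$, $\gamma=q/(np)$ and $\eta\asymp p/(nq)+1/n^2$. Suppose that $\eta\to0$. When $\gamma$ stays bounded away from $1$, from below, Theorems \ref{thm_upper} and \ref{thm_main} give
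\[
\frac{\text{risk of the MLE}}{\cR_F}\sim1+\frac{\gamma^2}{3(1-\gamma)}.
\]
Thus the MLE is asymptotically minimax in this range only if $\gamma\to0$. For $\gamma\ge1$, Theorem \ref{thm_lower} shows that no affine invariant estimator is uniformly consistent.

One can instead apply the MLE to the first $m$ columns, as \citet{FORW} do. Theorem \ref{thm_lower}, used with $m$ in place of $q$, limits the effective number of entries to $m(P-m)_+$. By Theorem \ref{thm_upper}, the best value is attained asymptotically at $m=\min(q,\lfloor P/2\rfloor)$. The resulting efficiencies are as follows.

\begin{center}
\begin{tabular}{lccccc}
\toprule
$\gamma$ & $1/4$ & $1/2$ & $3/4$ & $1$ & $2$\\
\midrule
MLE & $3/4$ & $1/2$ & $1/4$ & $0$ & $0$\\
MLE with the best number of columns & $3/4$ & $1/2$ & $1/3$ & $1/4$ & $1/8$\\
Weight $w^*$ (minimax) & $37/48$ & $7/12$ & $7/16$ & $1/3$ & $1/6$\\
\bottomrule
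\end{tabular}
\end{center}

For all $q\ge np$ the minimax risk is asymptotic to $3(p-1)(p+2)/(np)^2$. The columns beyond the first $np$ are therefore of no use in the worst case.

\section{Some Practical Considerations}\label{sec_prac}

The estimator can be computed by changing one step of the flip-flop algorithm of \citet{Dut}. Write $\Omega_a$ for the factors of $\Omega\in\cM$, and $\Omega_{-a}$ for $\Omega$ with $\Omega_a$ replaced by the identity.

\medskip
\noindent\textbf{Algorithm 1 (Weighted flip-flop).} Start from any $\Omega\in\cM$. Cycle through the modes $a\ne2$, and for each of them:
\begin{enumerate}
\item[(1)] compute $W$ from \eqref{eq_W} at the current $\Omega$;
\item[(2)] form $S_a=\pi_a\big(\Omega_{-a}^{1/2}X_{[m]}WX_{[m]}^T\Omega_{-a}^{1/2}\big)$;
\item[(3)] replace $\Omega_a$ by $(\det S_a)^{1/d_a}S_a^{-1}$.
\end{enumerate}

\begin{proposition}\label{prop_alg}
If $f_w$ has a unique minimizer on $\cM$, then Algorithm 1 is well defined and converges to it from every starting point.
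\end{proposition}

A sweep has the same order of cost as a sweep of the usual algorithm on $m$ columns. The estimate depends on the order of the columns. The law of its error does not, as long as the order is fixed in advance, and the laws of the norms of $\Delta_a$ are free of all unknown parameters.

\section{Further Extensions}\label{sec_ext}

\subsection{Heavy-Tailed Data}
Suppose that $X=\Theta^{-1/2}Y$, where $Y_{[m]}$ has full column rank almost surely and $OY$ has the law of $Y$ for every orthogonal $P\times P$ matrix $O$. An example is $Y=ZA$ with any random invertible $A$ independent of $Z$; no moments need exist. The nested column spaces then have the same law as under \eqref{eq_unfold}, so Theorem \ref{thm_upper} holds unchanged. This class contains the Gaussian model, so Theorem \ref{thm_main} holds for it too.

\subsection{Dependent Samples}
Suppose that $n$ matrix valued samples have joint covariance $\Sigma_1\otimes\Sigma_2\otimes\Sigma_3$, with an unknown $n\times n$ matrix $\Sigma_3$. This is model \eqref{eq_model} with one array of order three. If $2\le n\le q$, then $N$, $P$ and $\gamma$ are unchanged and $r=p$. As $p\to\infty$ and $p^2/N_*\to0$, Theorem \ref{thm_main} shows that the dependence between samples has no first-order effect on the minimax risk.

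\section{Discussion}\label{sec_disc}

We have found the minimax risk for one Kronecker factor when the other factors are arbitrary. To first order, only the largest nuisance mode matters, and it leaves a fraction $e(\gamma)$ of the information. Three questions remain. In spectral loss we have the order of the risk but not its constant. When $k\ge3$ and $r$ is bounded, two nuisance modes matter at once. Theorem \ref{thm_lower} still holds there, but we obtain the order only for $r\ge C$ and do not obtain the constant. Finally, we have treated $k$ as fixed and have not bounded the number of sweeps of Algorithm 1.

\newpage
\appendix
\noindent\textbf{\LARGE Supplementary Material}

\section{Auxiliary Results}

We use the following published facts. Their constants are absolute.

\begin{itemize}
\item[(F1)] \citep[Chapter 5]{Mec}. Let $O$ be Haar distributed on $SO(P)$, $P\ge3$, equipped with the Frobenius distance. If $h$ is $L$-Lipschitz, then $\PP(|h-\EE h|>x)\le2e^{-cPx^2/L^2}$. Consequently, the distance from $O$ to a set of probability at least $1/4$ exceeds $x$ with probability at most $Ce^{-cPx^2}$.

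\item[(F2)] \citep{P86}. Let $Y,Y'$ be independent standard Gaussian vectors and $F$ a bounded map into a finite-dimensional normed space. Suppose that $F$ is smooth on an open set that almost surely contains the arc $\{Y\sin s+Y'\cos s:0\le s\le\pi/2\}$. Then $\EE\|F(Y)-\EE F(Y)\|\le\frac\pi2\EE\|DF(Y)[Y']\|$. This is the Maurey--Pisier inequality, obtained by integrating along the arc.

\item[(F3)] \citep{HT,P14}. If $G_i$ are independent standard Gaussian $d\times d'$ matrices and $M_i$ are fixed $d\times d'$ matrices, then
\[
\EE\Big\|\sum_iG_i\otimes M_i\Big\|_{\op}\le C\sqrt{d\vee d'}\,\Big(\Big\|\sum_iM_iM_i^T\Big\|_{\op}\vee\Big\|\sum_iM_i^TM_i\Big\|_{\op}\Big)^{1/2}.
\]
The references treat square complex matrices. This form follows by padding and by Jensen's inequality for the imaginary parts.

\item[(F4)] \citep[Section 10.1]{HMT}. A standard Gaussian $s\times j$ matrix $Y$ has $\EE\|Y\|_{\op}\le\sqrt s+\sqrt j$. If $s\ge4$ and $j\le s/2$, its pseudoinverse has $\EE\|Y^+\|_{\op}\le C/\sqrt s$.

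\item[(F5)] \citep[Section 6.1]{Bha}. For positive definite $A,B$, we have $\|\log(B^{-1/2}AB^{-1/2})\|_F\ge\|\log A-\log B\|_F$.
\end{itemize}

\section{Proof of the Upper Bound}

By \eqref{eq_unfold}, $f_w(\Omega;X)$ and $f_w(\Theta^{-1/2}\Omega\Theta^{-1/2};Z)$ differ by a term that does not depend on $\Omega$. The map $\Omega\mapsto\Theta^{-1/2}\Omega\Theta^{-1/2}$ is a bijection of $\cM$, and the eigenvalues of $\Delta_a$ are unchanged when it is applied to both the estimate and the truth. We may therefore assume $\Theta=I_P$ and $T=I_q$.

Let $\Pi_j$ be the orthogonal projection onto the column space of $X_{[j]}$. We call $(\Pi_1,\dots,\Pi_m)$ the flag. Its law is invariant under conjugation by $O(P)$. We may represent it as $\Pi_j=O_{[j]}O_{[j]}^T$ with $O$ Haar distributed on either $O(P)$ or $SO(P)$. Lipschitz constants of functions of the flag always refer to $O\in SO(P)$. Note that $\|\Pi_j-\Pi_j'\|_F\le2\|O-O'\|_F$.

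Define
\[
\fg=\Big\{B=\sum_{a\ne2}\iota_a(B_a):\ \tr B_a=0\Big\},\qquad \cH=\{B\in\fg:B=B^T\}.
\]
Then $\cM=\{e^H:H\in\cH\}$. The space $\fg$ is closed under transposition, commutators, and conjugation by elements of $\cM$. Its summands are orthogonal, so
\begin{equation}\label{eq_norms}
\|B\|_F^2=\sum_{a\ne2}\frac P{d_a}\|B_a\|_F^2,\qquad \|B\|_{\op}\le\sqrt{kd_*/P}\,\|B\|_F.
\end{equation}
Write $\nu=\nu(w)$, $\sigma^2=\sigma^2(w)$ and
\[
Q(B,B')=\sum_jw_j\big\langle(I-\Pi_j)B\Pi_j,\ (I-\Pi_j)B'\Pi_j\big\rangle.
\]
The symbol $\sup_B$ denotes the supremum over $B\in\fg$ with $\|B\|_F=1$.

\subsection{Estimates for Random Flags}

\begin{lemma}\label{lem_mom}
For $B\in\cH$, $\EE\langle B,\sum_jw_j\Pi_j\rangle^2=2\sigma^2\|B\|_F^2$. For $B\in\fg$,
\[
\nu\|B\|_F^2\le\EE Q(B,B)\le(1+2/P)\,\nu\|B\|_F^2.
\]
\end{lemma}

\begin{proof}
The group $O(P)$ acts irreducibly by conjugation on the symmetric traceless matrices, a space of dimension $(P-1)(P+2)/2$. Hence for $B,M$ in that space,
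\begin{equation}\label{eq_schur}
\EE\langle B,OMO^T\rangle^2=\frac{2\|B\|_F^2\|M\|_F^2}{(P-1)(P+2)}.
\end{equation}
Since $\sum_jw_j\Pi_j=O\diag(\lambda)O^T$, the first claim follows with $M=\diag(\lambda)-\bar\lambda I$.

Let $o_1,o_2$ be two columns of $O$. By exchangeability, $\EE\|(I-\Pi_j)B\Pi_j\|_F^2=j(P-j)\EE(o_1^TBo_2)^2$. Split $B$ into its symmetric part $B_+$ and skew part $B_-$. Exchanging $o_1$ and $o_2$ shows that the cross term has mean zero. By \eqref{eq_schur}, $B_+$ contributes $\|B_+\|_F^2/\{(P-1)(P+2)\}$. The matrix $O^TB_-O$ has zero diagonal, so $B_-$ contributes $\|B_-\|_F^2/\{P(P-1)\}$.
\end{proof}

For the rest of this section we assume (A1) and (A2). In particular $\alpha m\le\nu\le2m$ and $2/P\le\rho$, so we may suppose that $\rho\le1$ and $P\ge4$.

\begin{lemma}\label{lem_proj}
For each $j\le m$, with $\Pi=\Pi_j$,
\[
\EE\sup_B\big|\|B\Pi\|_F^2-\EE\|B\Pi\|_F^2\big|
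+\EE\sup_B\big|\|\Pi B\Pi\|_F^2-\EE\|\Pi B\Pi\|_F^2\big|\le C\rho\,\frac mP.
\]
\end{lemma}

\begin{proof}
We use throughout that $\|B_a\|_F\le\sqrt{d_a/P}$ and $d_a\le\rho\sqrt{mP}$.

\emph{The first term.} Let $Y$ be a standard Gaussian $P\times j$ matrix whose column space is the range of $\Pi$, and let $Y'$ be an independent copy. Rotation invariance gives $\EE(YY^T\mid\Pi)=P\Pi$. Also, $YY^T-Y'Y'^T$ has the law of $YY'^T+Y'Y^T$. By Jensen's inequality, every seminorm $|\cdot|$ therefore satisfies
\begin{equation}\label{eq_dec}
\EE|\Pi-\EE\Pi|\le\frac1P\EE|YY^T-Y'Y'^T|\le\frac2P\EE|YY'^T|.
\end{equation}
Let $Y_{(a)}$ be the $d_a\times(jP/d_a)$ unfolding of $Y$ along mode $a$. By (F4), $\EE\|Y_{(a)}\|_{\op}\le2\sqrt{mP/d_a}$. Given $Y$, the matrix $\pi_a(YY'^T)=Y_{(a)}Y_{(a)}'^T$ has the law of $(Y_{(a)}Y_{(a)}^T)^{1/2}$ times a standard Gaussian $d_a\times d_a$ matrix. Its expected operator norm is thus at most $4\sqrt{mP}$. From \eqref{eq_dec} and $\EE\pi_a(\Pi)=(j/d_a)I$,
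\begin{equation}\label{eq_marg}
\EE\|\pi_a(\Pi-\EE\Pi)\|_{\op}\le8\sqrt{m/P}\le8\rho m/d_a,\qquad \EE\|\pi_a(\Pi)\|_{\op}\le9m/d_a.
\end{equation}

Now expand $\|B\Pi\|_F^2=\sum_{a,b}\tr\{\Pi\,\iota_a(B_a)^T\iota_b(B_b)\}$. A term with $a=b$ deviates from its mean by at most $\|\pi_a(\Pi-\EE\Pi)\|_{\op}\,d_a/P$, which \eqref{eq_marg} controls. For $a\ne b$, cut $Y$ and $Y'$ into $d_a\times d_b$ slices $Y_i,Y_i'$ along modes $a$ and $b$. Then
\[
\big|\tr\{YY'^T\iota_a(B_a)^T\iota_b(B_b)\}\big|=\Big|\Big\langle B_a,\sum_iY_iB_b^TY_i'^T\Big\rangle\Big|\le\frac{\sqrt{d_ad_b}}P\Big\|\sum_iY_i'\otimes Y_i\Big\|_{\op}.
\]
We have $\sum_iY_iY_i^T=Y_{(a)}Y_{(a)}^T$ and $\sum_iY_i^TY_i=Y_{(b)}Y_{(b)}^T$. By \eqref{eq_dec} and by (F3) given $Y$, the expected supremum of the deviation of this term is at most
\[
\frac CP\cdot\frac{\sqrt{d_ad_b}}P\cdot\sqrt{d_a\vee d_b}\,\sqrt{\frac{mP}{d_a\wedge d_b}}
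=C\,\frac{(d_a\vee d_b)\sqrt m}{P^{3/2}}\le C\rho\,\frac mP.
\]

\emph{The second term.} It vanishes if $j=P$. Otherwise, let $Y$ now be standard Gaussian with $P$ rows and $\min(j,P-j)$ columns. Represent $\Pi$ as $YY^+$ if $j\le P/2$, and as $I-YY^+$ if not. We apply (F2) to the quadratic form $B\mapsto\tr(\Pi B^T\Pi B)$, with the norm $\sup_B|\cdot|$. The rank-deficient matrices have codimension at least three, so the arc avoids them almost surely.

The derivative of $\Pi$ in the direction $Y'$ is $\pm(A+A^T)$, where $A=(I-YY^+)Y'Y^+$. The derivative of the form is therefore $\pm2\langle A,B^T\Pi B+B\Pi B^T\rangle$. Given $Y$, the matrix $A$ is centered Gaussian with covariance at most $\|Y^+\|_{\op}^2$ times the identity. By Jensen's inequality we may replace it by $\|Y^+\|_{\op}G$, with $G$ an independent standard Gaussian $P\times P$ matrix. Since $\|Y^+\|_{\op}$ is independent of $\Pi$, (F4) bounds the second term by
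\[
\frac C{\sqrt P}\,\EE\sup_B|\langle G,B^T\Pi B\rangle|.
\]
Fix $a,b$, possibly equal. Cut $G$ and $\Pi$ into $d_a\times d_b$ blocks $G_i$ and $M_i$, using mode $a$ of the row index and mode $b$ of the column index. Then
\[
\langle G,\iota_a(B_a)^T\Pi\,\iota_b(B_b)\rangle=\Big\langle B_a,\sum_iM_iB_bG_i^T\Big\rangle.
\]
Because $\Pi^2=\Pi$, we have $\sum_iM_iM_i^T=\pi_a(\Pi)$ and $\sum_iM_i^TM_i=\pi_b(\Pi)$. By (F3) and \eqref{eq_marg}, the pair $(a,b)$ contributes at most
\[
\frac C{\sqrt P}\cdot\frac{\sqrt{d_ad_b}}P\cdot\sqrt{d_a\vee d_b}\,\sqrt{\frac m{d_a\wedge d_b}}\le C\rho\,\frac mP.\qedhere
\]
\end{proof}

Set $\delta=\sqrt\rho$, and define the event
\[
\cG=\Big\{\sup_B\big|\sqrt{Q(B,B)/\nu}-1\big|\le\delta,\quad \sup_B\sqrt{P/m}\,\|B\Pi_m\|_F\le2\Big\}.
\]

\begin{lemma}\label{lem_good}
$\PP(\cG^c)\le Ce^{-c\sqrt{mP}}$.
\end{lemma}

\begin{proof}
We have $\|(I-\Pi_j)B\Pi_j\|_F^2=\|B\Pi_j\|_F^2-\|\Pi_jB\Pi_j\|_F^2$ and $|\sqrt x-1|\le|x-1|$. By Lemmas \ref{lem_mom} and \ref{lem_proj} and (A1), the first supremum has mean at most $C\rho\le\delta/2$. Since $\EE\|B\Pi_m\|_F^2=m/P$, the second has mean at most $1+C\rho\le3/2$.

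The matrices $(I-\Pi_j)B\Pi_j$ and $B\Pi_m$ are $4\|B\|_{\op}$-Lipschitz. By Minkowski's inequality, (A1) and \eqref{eq_norms}, both suprema are $C\sqrt{d_*/m}$-Lipschitz. Apply (F1) and note that $\delta^2mP/d_*=\sqrt{mP}$.
\end{proof}

The next lemma converts a Lipschitz bound in Frobenius norm into a spectral bound for each factor. Invariance and equivariance refer to conjugation by $\iota_a(U)$, for all $a\ne2$ and $U\in O(d_a)$.

\begin{lemma}\label{lem_sym}
Let $\mathcal B$ be an invariant set of flags with $\PP(\mathcal B)\ge1/2$. Let $F=\sum_a\iota_a(F_a):\mathcal B\to\cH$ be equivariant and $L$-Lipschitz in Frobenius norm. Then for $a\ne2$ and $t\ge0$,
\[
\PP\Big(\mathcal B\cap\Big\{\|F_a\|_{\op}>\frac{CL}P\sqrt{d_a(d_a+t)}\Big\}\Big)\le e^{-t}.
\]
\end{lemma}

\begin{proof}
For orthonormal $u,v\in\RR^{d_a}$, the function $h=u^TF_av$ is $L\sqrt{d_a/P}$-Lipschitz on $\mathcal B$. The reflection $U=I-2uu^T$ preserves $\mathcal B$ and the law of the flag, and changes the sign of $h$. Hence $\PP(\mathcal B\cap\{h\le0\})\ge1/4$, and (F1) gives
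\[
\PP(\mathcal B\cap\{h>x\})\le C\exp\{-cP^2x^2/(L^2d_a)\}.
\]
Let $e_+,e_-$ be orthonormal eigenvectors of $F_a$ for its largest and smallest eigenvalues. As $F_a$ is traceless, the pair $u,v=(e_+\pm e_-)/\sqrt2$ has $u^TF_av\ge\|F_a\|_{\op}/2$. The orthonormal pairs have a $1/8$-net of size $e^{Cd_a}$, and some pair in this net then has $u^TF_av\ge\|F_a\|_{\op}/4$. A union bound over the net completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm_upper}}

Let $K=\{H\in\cH:\|H\|_{\op}\le\delta\}$. For $H\in K$ put $g=e^{H/2}$. For a projection $\Pi$, let $\Pi^g$ be the orthogonal projection onto $g\,\mathrm{range}(\Pi)$. Let $Q^g$ be the form $Q$ built from the $\Pi_j^g$.

\emph{Step 1: bounds that are uniform over $K$.} We have $(I-\Pi^g)g\Pi=0$ and $(I-\Pi)g^{-1}\Pi^g=0$. For any projections $\Pi,\Pi'$ and any matrix $M$, it follows that
\[
(I-\Pi^g)\,gMg^{-1}\,\Pi'^g=(I-\Pi^g)g\,\{(I-\Pi)M\Pi'\}\,g^{-1}\Pi'^g.
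\]
The same identity holds with $g^{-1}$ in place of $g$, and $\|g\|_{\op}\|g^{-1}\|_{\op}\le e^\delta$. Thus the Frobenius norms of the left side and of $(I-\Pi)M\Pi'$ agree within a factor $e^\delta$.

We use this with $M=g^{-1}Bg\in\fg$ and $\Pi=\Pi'=\Pi_j$; then with the same $M$, $\Pi=0$ and $\Pi'=\Pi_j$; and finally with $M=I$, $\Pi=\Pi_j$ and $\Pi'=\Pi_j'$. For flags in $\cG$ given by $O,O'$, and for $B,B'\in\fg$, we obtain
\begin{align}
|Q^g(B,B')-\nu\langle B,B'\rangle|&\le C\delta\nu\,\|B\|_F\|B'\|_F,\label{eq_u1}\\
\|B\Pi_j^g\|_F\vee\|\Pi_j^gB\|_F&\le C\sqrt{m/P}\,\|B\|_F,\label{eq_u2}\\
\|\Pi_j^g-\Pi_j'^g\|_F&\le C\|O-O'\|_F.\label{eq_u3}
\end{align}
It suffices to check \eqref{eq_u1} for $B=B'$, since the form is symmetric. For \eqref{eq_u2} we used $\|B\Pi_j\|_F\le\|B\Pi_m\|_F$. For \eqref{eq_u3} we used $\|\Pi-\Pi'\|_F^2=2\|(I-\Pi)\Pi'\|_F^2$, which holds for projections of equal rank.

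\emph{Step 2: a contraction.} Let $\Phi(H)$ be the orthogonal projection of $\sum_jw_j\Pi_j^g$ onto $\cH$. For $B\in\cH$, the function $s\mapsto f_w(ge^{sB}g;X)$ has derivative $\langle\Phi(H),B\rangle$ and second derivative $Q^g(B,B)$ at zero. At any other $s$, its second derivative has the same form with $e^{sB/2}g$ in place of $g$, so the function is convex. Every element of $\cM$ equals $ge^Bg$ for some $B\in\cH$. On $\cG$, it follows from \eqref{eq_u1} that
\begin{equation}\label{eq_crit}
H\in K\text{ and }\Phi(H)=0\quad\Longrightarrow\quad e^H\text{ is the unique minimizer of }f_w.
\end{equation}

When $H$ moves in a direction $B\in\cH$, we have $\dot g=\frac12\tilde Bg$, where
\[
\tilde B=\int_0^1e^{sH/2}Be^{-sH/2}\,ds\in\fg,\qquad\|\tilde B-B\|_F\le C\delta\|B\|_F.
\]
The derivative of $\Pi_j^g$ is $\frac12(I-\Pi_j^g)\tilde B\Pi_j^g$ plus its transpose. Hence
\begin{equation}\label{eq_DPhi}
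\langle B',D\Phi(H)[B]\rangle=Q^g(B',\tilde B)\qquad\text{for }B'\in\cH.
\end{equation}
On $\cG$, \eqref{eq_u1} now shows that $\Psi(H)=H-\Phi(H)/\nu$ is Lipschitz on the convex set $K$ with constant $C\delta\le1/2$. Let $H^\circ\in K$ be the unique fixed point of $\Psi$ followed by the Euclidean projection onto $K$. The sets $\cG$ and $K$ are invariant, so by uniqueness $H^\circ$ is an equivariant function of the flag.

\emph{Step 3: dependence on the flag.} Take two flags in $\cG$, and mark the quantities of the second by a prime. We claim that, for $H\in K$,
\begin{align}
\|\Phi(H)-\Phi'(H)\|_F&\le C\sqrt{mP}\,\|O-O'\|_F,\label{eq_l1}\\
\|\{\Phi(H)-\Phi(0)\}-\{\Phi'(H)-\Phi'(0)\}\|_F&\le C\delta\sqrt{mP}\,\|O-O'\|_F.\label{eq_l2}
\end{align}
For projections $\Pi,\Pi'$, the difference $E=\Pi-\Pi'$ satisfies $E=\Pi E+E\Pi'$. Therefore
\begin{equation}\label{eq_two}
|\tr(ME)|\le(\|M\Pi\|_F+\|\Pi'M\|_F)\,\|E\|_F.
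\end{equation}
Fix $B\in\cH$ with $\|B\|_F=1$. Taking $M=B$, and using \eqref{eq_u2}, \eqref{eq_u3} and $\sum_jw_j\le2P$, proves \eqref{eq_l1}.

Next, integrate \eqref{eq_DPhi} along the segment from $0$ to $H$, on which $\tilde H=H$. With $\Pi$ standing for $\Pi_j^{\exp(sH/2)}$,
\[
\langle B,\Phi(H)-\Phi(0)\rangle=\int_0^1\sum_jw_j\{\tr(\Pi BH)-\tr(\Pi B\Pi H)\}\,ds.
\]
Between the two flags, the expression in braces changes by
\[
\tr(BHE)-\tr(EB\Pi H)-\tr(\Pi'BEH).
\]
By \eqref{eq_u2} and $\|H\|_{\op}\le\delta$, the last two terms are at most $C\delta\sqrt{m/P}\,\|E\|_F$ in absolute value. For the first term we use \eqref{eq_two} with $M=BH$. The bound $\|\Pi'BH\|_F\le C\delta\sqrt{m/P}$ is immediate. The same bound holds for $\|BH\Pi\|_F$, because $BH=HB+[B,H]$, and $[B,H]\in\fg$ has Frobenius norm at most $2\delta$. Summing over $j$ and using \eqref{eq_u3} proves \eqref{eq_l2}.

\emph{Step 4: the spectral bound.} The fixed point equations and \eqref{eq_l1} give
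\[
\|H^\circ-H^{\circ\prime}\|_F\le\tfrac12\|H^\circ-H^{\circ\prime}\|_F+C\nu^{-1}\sqrt{mP}\,\|O-O'\|_F.
\]
Thus $H^\circ$ is $C\sqrt{P/m}$-Lipschitz on $\cG$. Since $\sqrt{mP}\ge2/\rho$ is large, $\PP(\cG)\ge1/2$, and Lemma \ref{lem_sym} yields
\begin{equation}\label{eq_tail}
\PP\Big(\cG\cap\Big\{\|H_a^\circ\|_{\op}>C\sqrt{d_a(d_a+t)/(mP)}\Big\}\Big)\le e^{-t}.
\end{equation}
With $t=c_1\sqrt{mP}$, the threshold is at most $C\sqrt{\rho^2+c_1\rho}$. This is less than $\delta/k$ when $c_1$ and $\rho$ are small. Therefore the invariant event $\cE=\cG\cap\{\|H^\circ\|_{\op}<\delta\}$ satisfies $\PP(\cE^c)\le Ce^{-c\sqrt{mP}}\le1/2$.

On $\cE$, the point $H^\circ$ is interior to $K$, so the projection is inactive and $\Phi(H^\circ)=0$. By \eqref{eq_crit}, the minimizer is unique and $\Delta_a=-H_a^\circ$. Now \eqref{eq_tail} implies \eqref{eq_op}.

\emph{Step 5: the constant.} Put $\Xi=\Psi(0)=-\Phi(0)/\nu$, which is defined for every flag. Summing Lemma \ref{lem_mom} over an orthonormal basis of the $a$th summand of $\cH$ gives
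\begin{equation}\label{eq_lin}
\EE\frac{\|\Xi_a\|_F^2}{d_a}=\frac{\EE\|\iota_a(\Xi_a)\|_F^2}P=\frac{(d_a-1)(d_a+2)\sigma^2}{P\nu^2}=\frac{(d_a-1)(d_a+2)}{N(w)}\ge\frac{d_a^2}{mP}.
\end{equation}
The last inequality uses \eqref{eq_Nw}. On $\cE$, the remainder $\Gamma=H^\circ-\Xi=\Psi(H^\circ)-\Psi(0)$ is equivariant, and
\[
\Gamma-\Gamma'=\{\Psi(H^\circ)-\Psi(H^{\circ\prime})\}-\nu^{-1}\big[\{\Phi(H^{\circ\prime})-\Phi(0)\}-\{\Phi'(H^{\circ\prime})-\Phi'(0)\}\big].
\]
By Steps 2 and 4 and \eqref{eq_l2}, $\Gamma$ is $C\delta\sqrt{P/m}$-Lipschitz on $\cE$. Integrating the tail bound of Lemma \ref{lem_sym} gives
\begin{equation}\label{eq_rem}
\EE\big(\|\Gamma_a\|_F^2\,1_\cE\big)/d_a\le\EE\big(\|\Gamma_a\|_{\op}^2\,1_\cE\big)\le C\rho\,d_a^2/(mP).
\end{equation}

On $\cE$ the truncation of the loss is inactive, because the $H_b^\circ$ are traceless and hence $\|H_a^\circ\|_{\op}\le\|H^\circ\|_{\op}<1$. To handle $\cE^c$, note that $\Xi_a$ is $-d_a/(P\nu)$ times the traceless part of $\pi_a(\sum_jw_j\Pi_j)$. The latter matrix is positive semi-definite with trace at most $2mP$, so $\|\Xi_a\|_{\op}\le Cd_a$ always. The event $\cE^c$ thus contributes at most $Cd_a^2e^{-c\sqrt{mP}}\le C\rho\,d_a^2/(mP)$ to both \eqref{eq_lin} and the risk. Now \eqref{eq_risk} follows from \eqref{eq_lin}, \eqref{eq_rem} and the triangle inequality in $L^2$. \qed

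\section{Proof of the Minimax Lower Bound}\label{app_lower}

We prove Theorem \ref{thm_lower} by bounding a Bayes risk. Set $\Sigma_a=I$ for $a\ge3$.

\emph{Step 1: the prior on $\Sigma_1$.} Let $E_1,\dots,E_J$ be an orthonormal basis of the symmetric traceless $p\times p$ matrices, where $J=(p-1)(p+2)/2$. Put $\tau=\theta/\sqrt p$ and $\Sigma_1=e^{-H}$, where $H=\sum_ih_iE_i$. The $h_i$ are independent, with density $\tau^{-1}\cos^2\{\pi h/(2\tau)\}$ on $[-\tau,\tau]$. This density has Fisher information $\pi^2/\tau^2$.

For a unit vector $v$ we have $\sum_i(v^TE_iv)^2\le1$, so Hoeffding's lemma gives $\EE e^{sv^THv}\le e^{s^2\tau^2/2}$. Also, $\|H\|_{\op}\le2\max_v|v^THv|$, where $v$ ranges over a $1/4$-net of size at most $9^p$. With $s=p/\theta\ge2$, this gives $\EE e^{s\|H\|_{\op}}\le2\cdot9^pe^{2p}\le e^{5p}$. By Jensen's inequality,
\begin{equation}\label{eq_prior}
\EE e^{2\|H\|_{\op}}\le e^{10\theta}.
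\end{equation}

\emph{Step 2: the prior on $\Sigma_2$.} This is the Hunt--Stein argument. The group $\mathcal T$ of $q\times q$ upper triangular matrices with positive diagonal is solvable, hence amenable. It therefore carries random elements $T_1,T_2,\dots$ such that, for every fixed $R\in\mathcal T$, the total variation distance between the laws of $RT_i$ and $T_i$ tends to zero \citep{BM}. Take $T=T_i$ in \eqref{eq_unfold}, independently of $H$ and $Z$.

Let $m=\min(q,P)$, and let the $P\times m$ matrix $U$ be the Gram--Schmidt orthonormalization of $(\Theta^{-1/2}Z)_{[m]}$. Then $\Theta^{-1/2}Z=[U,0]R$ with $R\in\mathcal T$. Here the zero block has $q-m$ columns, and the last $q-m$ rows of $R$ are taken from $I_q$. Thus $X=[U,0]RT_i$. Condition on $(H,Z)$ and apply dominated convergence. The total variation distance between the laws of $(H,X)$ and $(H,[U,0]T_i)$ tends to zero. Since the loss is bounded, $\cR_F$ is at least the Bayes risk of randomized estimators that observe only $U$.

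\emph{Step 3: the information in $U$.} Write a $P\times m$ matrix as $UR$, now with $R$ upper triangular of size $m$. Lebesgue measure becomes a constant multiple of $\prod_lR_{ll}^{P-l}\,dR\,dU$ \citep[Theorem 2.1.13]{Mui}. As $\det\Theta=1$, the density of $U$ is, up to a factor free of $\Theta$,
\[
\int\exp\{-\tfrac12\tr(R^TU^T\Theta UR)\}\prod_lR_{ll}^{P-l}\,dR.
\]
Let $U^T\Theta U=V^TV$ be the Cholesky factorization. The substitution $R\mapsto VR$ has Jacobian $\prod_lV_{ll}^{m-l+1}$. The density with respect to the uniform law is therefore
\begin{equation}\label{eq_dens}
\prod_{l=1}^mV_{ll}^{-(P+m+1-2l)}=\exp\{-\tfrac12f_{w^*}(\Theta;U)\},
\end{equation}
where we used $\det(U_{[j]}^T\Theta U_{[j]})=\prod_{l\le j}V_{ll}^2$.

At $H=0$, the score in a direction $B$ is $-\frac12\langle\iota_1(B),\sum_jw_j^*\Pi_j\rangle$. By Lemma \ref{lem_mom}, the Fisher information is
\[
\frac{\sigma^2(w^*)}2\cdot\frac Pp\,\|B\|_F^2=\frac{N_*}{2p}\|B\|_F^2.
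\]
For general $H$, put $g=\iota_1(e^{H/2})$. Multiplying $U$ by $g$ and orthonormalizing is a bijection that carries the law with parameter $\Omega$ to the law with parameter $g^{-1}\Omega g^{-1}$. The information at $H$ in the direction $B$ thus equals the information at $0$ in the direction
\[
e^{-H/2}\,D\exp(H)[B]\,e^{-H/2}=\int_{-1/2}^{1/2}e^{sH}Be^{-sH}\,ds.
\]
This matrix is symmetric and traceless, with Frobenius norm at most $e^{\|H\|_{\op}}\|B\|_F$. By \eqref{eq_prior}, the prior mean of the information for each $h_i$ is at most $e^{10\theta}N_*/(2p)$.

\emph{Step 4: the van Trees inequality.} Given an estimator $\hat\Sigma_1$, let $\hat h_i$ be $-\langle\log\hat\Sigma_1,E_i\rangle$ clipped to $[-\tau,\tau]$. By (F5) and $4\tau^2J/p\le1$,
\[
\frac1p\sum_i(\hat h_i-h_i)^2\le\frac{\|\Delta_1\|_F^2}p\wedge1.
\]
The density \eqref{eq_dens} is smooth and positive on a compact sample space, and the prior vanishes at the ends of its support. The van Trees inequality \citep{GL} states that $\EE(\hat h_i-h_i)^2$ is then at least the reciprocal of the sum of the mean information and the prior information. Summing over $i$ gives
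\[
\cR_F\ge\frac{J/p}{e^{10\theta}N_*/(2p)+\pi^2p/\theta^2},
\]
which is the first assertion.

\emph{Step 5: affine invariant estimators.} Such an estimator is almost surely a function of the column space of $X$. If $q\ge P$, that space is $\RR^P$ and carries no information. If $q<P$, its density is $\det(U^T\Theta U)^{-P/2}$ \citep{Chi}. This equals $\exp(-f_w/2)$ with $w=(0,\dots,0,P)$. Steps 3 and 4 then apply with $N_*$ replaced by
\[
P\sigma^2(w)=\frac{P^2q(P-q)}{(P-1)(P+2)}\le q(P-q)=N(1-\gamma).
\]
This proves the second assertion. \qed

\section{Remaining Proofs}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Take $m=\min(q,P)$ and $w=w^*$, so that (A1) holds with $\alpha=1/4$. If $k\ge3$, then $P=rd_3$ and $m\ge d_3$, whence $d_3^2/(mP)\le1/r$. Since $N_*\le mP$, we have $\rho^2\le\eta$ for every $k$.

Clearly $\cR_F\le\cR_{\op}$. Theorem \ref{thm_lower} with $\theta=1/2$ gives $\cR_F\ge c\min(1,p^2/N_*)$. If $p^2/N_*$ is below a small constant and $r\ge C$, then (A2) holds, and \eqref{eq_op} gives
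\[
\cR_{\op}\le Cp^2/(mP)+Ce^{-c\sqrt{mP}}\le Cp^2/N_*.
\]
Otherwise we use $\cR_{\op}\le1$. Together with \eqref{eq_Nstar}, this proves \eqref{eq_rate}.

Now let $\eta\le c$, and consider the ratio of $\cR_F$ to $(p-1)(p+2)/N_*$. By \eqref{eq_risk}, it is at most $1+C\eta^{1/4}$. By Theorem \ref{thm_lower} with $\theta=\eta^{1/3}$, it is at least $1-C\eta^{1/3}$. Finally, \eqref{eq_Nstar} and $1/P\le\rho\le\sqrt\eta$ give \eqref{eq_exact}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_alg}]
Let $g=\hat\Theta^{1/2}$. As in Step 2 of the proof of Theorem \ref{thm_upper}, the function $B\mapsto f_w(ge^Bg;X)$ on $\cH$ is convex along rays from zero. It exceeds its minimum on the unit sphere, so it grows at least linearly. Hence $f_w$ has compact sublevel sets.

If some $S_a$ had a unit null vector $v$, then $\iota_a(vv^T)X_{[m]}=0$, because $W$ is positive definite. The choice $\Omega_a=s^{d_a-1}vv^T+s^{-1}(I-vv^T)$ with $s\to\infty$ would then send $f_w$ to $-\infty$. So the updates are well defined and continuous.

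By concavity of $\log\det$,
\[
f_w(\Omega';X)\le f_w(\Omega;X)+\langle\Omega'-\Omega,\ X_{[m]}WX_{[m]}^T\rangle.
\]
When only the $a$th factor varies, the right side is $\tr(\Omega_a'S_a)$ plus a constant. By the arithmetic-geometric mean inequality, step (3) gives its unique minimizer of determinant one. A sweep therefore strictly decreases $f_w$ unless it changes no factor. In that case $\Omega$ is stationary, and convexity gives $\Omega=\hat\Theta$.

The iterates stay in a compact set and their values decrease to a limit. By continuity, a sweep does not decrease $f_w$ at any limit point of the iterates taken after full sweeps. Every such limit point thus equals $\hat\Theta$, which proves convergence.
\end{proof}

\end{document}
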